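\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}
\makeatletter
\let\c@lemma\c@theorem
\let\c@proposition\c@theorem
\let\c@corollary\c@theorem
\let\c@example\c@theorem
\makeatother

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\asem}[1]{\llbracket #1\rrbracket^{\sharp}}
\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\sieve}{\mathsf{sieve}}
\newcommand{\maybe}{\mathsf{maybe}}
\newcommand{\scan}{\mathsf{scan}}
\newcommand{\myqed}{\textsc{Q.E.D.}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lfp}{lfp}

\begin{document}

\title{Imprecise but Repairable: Compiling Affine Programs to Their Best Convex Abstract Interpretation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Compiling to the Best Convex Abstract Interpretation}
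\institute{}
\maketitle

\begin{abstract}
An abstract interpreter defined by induction on the syntax is usually less precise than the best correct approximation (bca) of the program it analyzes. We prove that, for the domain of convex sets, this whole gap can be compiled away. We give fixed ghost code, over six fresh variables, to be inserted after the guards of any program with affine assignments and closed polyhedral guards. The insertion preserves the semantics, costs at most a quadratic slowdown, and makes the abstract semantics return exactly the convex hull of the outputs, for every convex precondition. Here loops are interpreted by least fix-points, and hulls are taken without topological closure. If the precondition is a rational polytope and the runs from it have bounded length, ordinary polyhedral analysis with widening turned off reaches this result in finitely many steps. Three more variables give the corresponding results over the integers. Hence every partial computable function has an effectively obtainable implementation whose convex abstract semantics is its bca, and the extensional local completeness classes of this domain are realized by programs without false alarms. No analyzer that always terminates admits such a repair, even for total functions.
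\keywords{Abstract interpretation \and completeness \and convex polyhedra \and program transformation \and computability theory}
\end{abstract}

\section{Introduction}

A false alarm can be blamed on what a program computes or on how the program is written. The distinction matters, because only an alarm of the second kind can be removed by rewriting the code.

\smallskip

Abstract interpretation \cite{CC77,CC79} makes the distinction precise. An abstract domain associates with each function its \emph{best correct approximation} (bca), and the domain is \emph{complete} for the function when the bca loses nothing that the domain can express \cite{GRS00}. Both notions depend on the function alone. An actual abstract interpreter composes the approximations of individual commands, and abstracts again at every junction of the control flow. Its result depends on the code and can be much worse than the bca.

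\subsection{The problem}

Carpenter and Giacobazzi \cite{CG26} study the class of programs whose bca is complete on a given precondition. For decidable continuous domains they show that this class has a computably enumerable (c.e.) \emph{covering}, that is, a c.e.\ subset computing the same functions. They propose this as a step towards repairing code for precision, and towards splitting programs into locally complete blocks whose analyses compose with as little loss as possible.

\smallskip

Their classes are extensional, so a member of the covering may still be analyzed badly by an actual interpreter. The missing step is a semantics-preserving compiler after which the interpreter attains the bca. The known general results point the other way. Non-trivial abstractions always distinguish some equivalent programs \cite{BGGGP20}, and Giacobazzi and Ranzato prove an impossibility theorem for reaching the bca by effective compilation \cite{GR25}. There is also an elementary obstruction: if the domain can express unreachability, such a compiler followed by a terminating analysis decides the halting problem.

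\smallskip

This obstruction does not apply when the abstract least fix-points are themselves uncomputable. We show that the compiler does exist for the most classical relational abstraction, the convex hull \cite{CH78}, provided that it may declare a few local variables.

\subsection{Main contribution}

Consider while-programs with affine assignments and closed polyhedral guards. Write $\sem{p}$ for the collecting semantics of $p$. Write $\asem{p}$ for its usual inductive semantics on convex sets, with least fix-points for loops and with no widening or topological closure. We define a transformation $\tau$ such that $\tau(p)$ is equivalent to $p$ and
\[
\asem{\tau(p)}P=\conv(\sem{p}P)\qquad\text{for every convex set }P
\]
(Theorem~\ref{main}). The transformation inserts fixed code after each guard, and this code neither reads nor writes the variables of $p$. Size grows linearly and the length of a run at most quadratically. The interpreter is unchanged.

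\smallskip

The result is also reached by the ordinary algorithm. If $P$ is a rational polytope and the runs from $P$ have bounded length, every fix-point iteration in the analysis of $\tau(p)$ stops after finitely many steps. For integer programs, a variant of $\tau$ yields the hull of the outputs on the \emph{integer} points of $P$. Its analysis terminates on every rational polytope on whose integer points the program halts (Theorem~\ref{integer}).

\smallskip

For convex sets, therefore, extensional completeness and completeness of the actual analysis coincide up to an effective, semantics-preserving translation (Corollary~\ref{transfer}). For c.e.\ preconditions with a decidable abstraction, the covering of \cite{CG26} becomes a covering by programs without false alarms (Corollary~\ref{cover}). Both conclusions fail for every analyzer that always terminates (Proposition~\ref{limits}). In particular, no rewriting achieves the same for intervals, octagons, affine equalities, or polyhedra with widening.

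\smallskip

The ghost code records the outcomes of all past guards as a point on a parabola. A convex combination of different histories lies strictly above the parabola, and a loop that unwinds the record discards it. Left alone, the analysis of this loop has no reason to converge in finitely many steps. We force convergence with dead code, which enlarges the abstract state until it contains every section that the guards inside the loop can cut.

\subsection{Related works}

The closest technique is due to Monniaux. In \cite{Mon19} he places the run of a counter machine on a parabola indexed by time, and removes convex combinations with a quadratic guard. In \cite{Mon26} he replaces that guard by a linear loop that rewinds a copy of the clock, and deduces that the existence of polyhedral inductive invariants is undecidable for linear programs. We take from these papers both the parabola and the idea of rewinding a copy. They concern a single run and the \emph{existence} of an invariant. We need to separate all runs from all inputs, which a clock does not do, and we need the analyzer to \emph{find} the invariant by plain iteration. For the first purpose we store the branching history in the base-four stack encoding of Siegelmann and Sontag \cite{SS95}. For the second we use the expansion caused by popping this stack, together with an opaque predicate in the sense of \cite{CTL98}.

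Completeness is traditionally obtained by refining the domain \cite{GRS00,BGGR22}. Trace partitioning \cite{RM07} separates paths by changing the analyzer. Our proof shows that the unmodified convex analysis can be made to perform unbounded trace partitioning by itself. The proof systems of \cite{GLR15,BGGR21} certify global or local completeness of a given program and do not rewrite it. The use of history variables to make a proof method complete goes back to work on concurrency \cite{OG76}.

Rewriting for exact analysis has also been studied for loop-free code. Baader et al.\ \cite{BMV20} approximate continuous functions by networks with nearly exact interval analysis, and Hwang et al.\ \cite{HLPPS25} obtain exactness over the finite set of floating-point numbers. Mao et al.\ \cite{MZV26} make layerwise convex relaxations exact by transforming ReLU networks. Our programs have unbounded loops and compute all partial computable functions.

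\section{Preliminaries}

\subsection{Convex sets}

We write $\conv X$ for the set of finite convex combinations of points of $X\subseteq\R^n$. No topological closure is taken. The convex subsets of $\R^n$ form a complete lattice with join $C\vee D=\conv(C\cup D)$. A \emph{polyhedron} is a finite intersection of closed rational half-spaces. A \emph{polytope} is the hull of a finite, possibly empty, set of rational points. Polytopes are effectively closed under joins, rational affine images and intersections with polyhedra, and their equality is decidable \cite{Sch86}.

\begin{lemma}\label{cut}
Let $G\subseteq\R^n$ and let $g$ be an affine function. Then
\[
(\conv G)\cap\{g\ge0\}\subseteq
\conv\Big(\big(G\cap\{g>0\}\big)\cup\big((\conv G)\cap\{g=0\}\big)\Big).
\]
\end{lemma}

\begin{proof}
Let $z\in\conv G$ with $g(z)>0$. Either $z\in\conv(G\cap\{g>0\})$, or $z$ lies on a segment from a point $z_+$ of that set to a point of $\conv(G\cap\{g\le0\})$. In the second case $z$ lies between $z_+$ and the zero of $g$ on the segment. \myqed
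\end{proof}

\subsection{Affine programs}

\subsubsection{Syntax and semantics.}
\emph{Affine programs} are generated by
\[
p::=\kw{skip}\mid y:=\ell\mid\kw{assume}\ b\mid p;p\mid
\kw{if}\ b\ \kw{then}\ p\ \kw{else}\ p\mid\kw{while}\ b\ \{p\}.
\]
Here $\ell$ is an affine expression with rational coefficients, and a guard $b$ is a pair of polyhedra $(b^+,b^-)$. A run may take the true branch from a store in $b^+$ and the false branch from a store in $b^-$. It is stuck if neither is possible. The two polyhedra may overlap, so nondeterministic choice is included. The collecting semantics on sets $X\subseteq\R^n$ is
\begin{align*}
\sem{\kw{skip}}X&=X,\\
\sem{y:=\ell}X&=\{x[y\mapsto\ell(x)]\mid x\in X\},\\
\sem{\kw{assume}\ b}X&=X\cap b^+,\\
\sem{p;q}X&=\sem{q}(\sem{p}X),\\
\sem{\kw{if}\ b\ \kw{then}\ p\ \kw{else}\ q}X&=\sem{p}(X\cap b^+)\cup\sem{q}(X\cap b^-),\\
\sem{\kw{while}\ b\ \{p\}}X&=b^-\cap\lfp\big(\lambda Y.\,X\cup\sem{p}(Y\cap b^+)\big).
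\end{align*}
A variable is \emph{local} if it is taken to be $0$ on entry and the program leaves it $0$ on exit. We omit local variables from preconditions and results, identifying $X$ with $X\times\{0\}$.

\subsubsection{Integer programs.}
If $\ell$ has integer coefficients, the guard written $\ell\ge0$ is the pair $(\{\ell\ge0\},\{\ell\le-1\})$. Both $\ell\ge\ell'$ and $\ell'\le\ell$ abbreviate $\ell-\ell'\ge0$. An \emph{integer program} has only integer coefficients and guards of this form. On integer stores it is an ordinary deterministic while-program, and it computes a partial function from $\Z^n$ to $\Z^n$. The command $\kw{assume}\ \ell\ge0$ is only a convenience. The loop $\kw{while}\ \ell\le-1\ \{\kw{skip}\}$ has the same collecting semantics, and the same abstract semantics in the sense defined next.

\subsection{Abstract interpretation}

The \emph{convex semantics} $\asem{p}$ acts on convex sets. It is given by the equations above, with $\vee$ in place of $\cup$ and least fix-points taken among convex sets. It is monotone and sound: $\sem{p}C\subseteq\asem{p}C$. The bca of $p$ is the map $C\mapsto\conv(\sem{p}C)$.

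The \emph{polyhedral analysis} of $p$ on a polytope evaluates these equations recursively. For a loop with guard $b$ and body $q$, entered with $C$, it computes
\[
X_0=C,\qquad X_{k+1}=C\vee\asem{q}(X_k\cap b^+)
\]
until $X_{k+1}=X_k$. This is the analysis of \cite{CH78} without widening. If it terminates, it returns the value of the convex semantics. All the sets it computes are polytopes, so here it makes no difference whether joins are topologically closed.

\section{Histories on a parabola}

A \emph{history} is a word $\sigma\in\{1,3\}^*$, where $3$ stands for a true branch and $1$ for a false one. Define a number $t_\sigma$ and a \emph{code} $\kappa_\sigma\in\R^3$ by
\[
t_\varepsilon=\tfrac12,\qquad t_{\sigma d}=d+\tfrac14t_\sigma,\qquad
\kappa_\sigma=4\cdot16^{|\sigma|}\,(1,t_\sigma,t_\sigma^2).
\]
By induction, $0<t_\sigma<4$ and $d<t_{\sigma d}<d+1$. So no $t_\sigma$ is an integer. The integer part of $t_\sigma$ tells whether $\sigma$ is empty and, if it is not, gives its last digit. Hence $\sigma\mapsto t_\sigma$ is injective.

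Codes are kept in three ghost variables $(s,u,v)$. We have $\kappa_\varepsilon=(4,2,1)$, and for $d\in\{1,3\}$ the integer program
\[
\push_d:\qquad v:=v+8d\,u+16d^2s;\quad u:=4u+16d\,s;\quad s:=16s
\]
maps $\kappa_\sigma$ to $\kappa_{\sigma d}$. In particular all codes are integer vectors.

\begin{lemma}\label{codes}
Let $(s,u,v)=\sum_i\lambda_i\kappa_{\sigma_i}$ be a convex combination with all $\lambda_i>0$. Then $s\ge4$ and $(u/s)^2\le v/s\le4u/s$. Moreover, $(u/s)^2=v/s$ if and only if all the $\sigma_i$ are equal.
\end{lemma}

\begin{proof}
The first coordinate $s_i$ of $\kappa_{\sigma_i}$ is at least $4$. The weights $\mu_i=\lambda_is_i/s$ are positive and sum to $1$, and
$(u/s,v/s)=\sum_i\mu_i(t_{\sigma_i},t_{\sigma_i}^2)$.
The upper bound follows from $t^2\le4t$ on $[0,4]$. The lower bound and the case of equality follow from the strict convexity of $t^2$ and the injectivity of $\sigma\mapsto t_\sigma$. \myqed
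\end{proof}

Consider stores $c=(x,s,u,v)$, where $x$ is any vector of program variables. Call $c$ \emph{genuine} if $(s,u,v)$ is a code. Call a convex set $C$ of such stores \emph{admissible} if, at each of its points, $(s,u,v)$ is a convex combination of codes. We write $C^\circ$ for the set of genuine points of $C$.

\section{The sieve}

We now build a program that does nothing on genuine stores, and whose abstract effect on an admissible set $C$ is to replace it by $\conv C^\circ$. It has three local variables $u',v',h$.

\subsection{The construction}

For a sequence of assignments $q$ that does not mention $h$, let
\[
\maybe(q):\quad
\kw{while}\ h\le0\ \{h:=2\};\ \
\kw{if}\ h\le1\ \kw{then}\ q\ \kw{else}\ \kw{skip};\ \ h:=0.
\]
Started with $h=0$, a run leaves the loop with $h=2$ and never executes $q$. The abstract iteration from $C\times\{0\}$ stabilizes at $C\times[0,2]$ and exits with $C\times[1,2]$. Both branches of the conditional therefore receive a full copy of $C$, and
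\begin{equation}\label{maybe}
\sem{\maybe(q)}C=C,\qquad\asem{\maybe(q)}C=C\vee\asem{q}C.
\end{equation}
For $d\in\{1,3\}$ and $j\in\{0,\dots,4\}$, let
\begin{align*}
\pop_d:&\qquad v':=16(v'-2d\,u'+d^2s);\quad u':=4(u'-d\,s),\\
\mathsf{set}_j:&\qquad u':=j\,s;\quad v':=j^2s.
\end{align*}
The integer program $\sieve$ is given in Fig.~\ref{figsieve}. It assigns only to $u',v',h$.

\begin{figure}[t]
\begin{align*}
&1:~u':=u;\ v':=v;\\
&2:~\maybe(\mathsf{set}_0);\ \maybe(\mathsf{set}_1);\ \dots;\ \maybe(\mathsf{set}_4);\\
&3:~\kw{while}\ u'\ge s\ \{\\
&4:~\qquad\kw{if}\ u'\ge3s\ \kw{then}\ \pop_3\ \kw{else}\ \{\kw{assume}\ u'\le2s;\ \pop_1\};\\
&5:~\qquad\kw{assume}\ v'\le4u'\ \};\\
&6:~\kw{assume}\ 4v'-4u'+s\le0;\\
&7:~u':=0;\ v':=0.
\end{align*}
\caption{The program $\sieve$.}\label{figsieve}
\end{figure}

For a point $z=(c,u',v')$ with $s>0$, put
\[
\xi=u'/s,\qquad\eta=v'/s.
\]
We call $(\xi,\eta)$ the \emph{position} of $z$ and $\eta-\xi^2$ its \emph{defect}. An affine inequality in $\xi,\eta$ is a linear inequality in $s,u',v'$. As in Lemma~\ref{codes}, if $z$ is a convex combination of some points with positive weights, then its position is a convex combination of their positions with positive weights.

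The program $\pop_d$ leaves $c$ unchanged and acts on positions by
\begin{equation}\label{pop}
(\xi,\eta)\longmapsto\big(4(\xi-d),\ 16(\eta-2d\xi+d^2)\big).
\end{equation}
It multiplies the defect by $16$. It sends $\xi=t_{\sigma d}$, and no other value of $\xi$, to $t_\sigma$.

\begin{lemma}\label{concrete}
On a genuine store with code $\kappa_\sigma$, the program $\sieve$ terminates in $O(|\sigma|+1)$ steps and leaves the store unchanged.
\end{lemma}

\begin{proof}
All ghost values are integers, so no conditional or loop guard is stuck. By (\ref{maybe}), the loop is entered in position $(t_\sigma,t_\sigma^2)$. Since $d<t_{\sigma'd}<d+1$, each round selects the last digit of the current history and removes it. Line~5 holds because $t^2\le4t$ on $[0,4]$. After $|\sigma|$ rounds the position is $(\frac12,\frac14)$. The loop then exits and line~6 holds. \myqed
\end{proof}

For the rest of this section fix an admissible set $C$. By (\ref{maybe}), the abstract state at the entry of the loop in line~3 is
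\begin{equation}\label{entry}
X_0=C'\vee Z_0\vee\dots\vee Z_4,
\end{equation}
where $C'=\{(c,u,v)\mid c\in C\}$ and $Z_j=\{(c,js,j^2s)\mid c\in C\}$. In these expressions $s,u,v$ are the ghost coordinates of $c$.

\subsection{Exactness}

\begin{proposition}\label{exact}
For every admissible $C$, $\asem{\sieve}C=\conv C^\circ$.
\end{proposition}

\begin{proof}
The inclusion $\supseteq$ follows from Lemma~\ref{concrete} and soundness. For the converse, let $N$ be the set of points $z=(c,u',v')$ such that $c\in C$, $\eta\ge\xi^2$, and
\begin{equation}\label{good}
(\xi,\eta)=(t_\sigma,t_\sigma^2)\text{ for some }\sigma
\quad\Longrightarrow\quad c\in\conv C^\circ.
\end{equation}

The set $N$ is convex. The first two conditions are preserved by convex combinations. Points of the parabola are extreme in $\{\eta\ge\xi^2\}$. So if a proper convex combination of two points of $N$ has position $(t_\sigma,t_\sigma^2)$, both points have that position. Their $c$-components then lie in $\conv C^\circ$, and so does that of the combination.

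The set $N$ contains $X_0$. By Lemma~\ref{codes}, a point of $C'$ has non-negative defect, and it has defect $0$ only if $c$ is genuine. A point of $Z_j$ has position $(j,j^2)$, and $j$ differs from every $t_\sigma$.

Each $\pop_d$ maps $N$ into $N$. It preserves $c$ and the sign of the defect, and if the image of $z$ has position $(t_\sigma,t_\sigma^2)$ then $z$ has position $(t_{\sigma d},t_{\sigma d}^2)$.

Guards only remove points, so the least fix-point of the loop is contained in $N$. On $N$, line~6 gives $(2\xi-1)^2\le4\eta-4\xi+1\le0$. This forces the position $(\frac12,\frac14)=(t_\varepsilon,t_\varepsilon^2)$, and (\ref{good}) gives $c\in\conv C^\circ$. \myqed
\end{proof}

\subsection{Finite convergence}

Lines~2 and~5 and the assumption in line~4 were not needed for exactness. Their purpose is to make the iteration stop.

\begin{proposition}\label{finite}
If $C$ is an admissible polytope, the polyhedral analysis of $\sieve$ on $C$ terminates.
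\end{proposition}

\begin{proof}
Only the loop in line~3 needs an argument. Let $Q$ be the pentagon with vertices $(j,j^2)$ for $j=0,\dots,4$. Its upper edge is $\eta=4\xi$, $0\le\xi\le4$. Consider the convex sets
\[
\Omega=\{z\mid c\in C,\ \xi^2\le\eta\le4\xi\},\qquad
Z=\{z\mid c\in C,\ (\xi,\eta)\in Q\}\subseteq\Omega.
\]
On $\Omega$ we have $0\le\xi\le4$. Every point of $Z$ is a convex combination of points of $Z_0,\dots,Z_4$ with the same $c$, so $Z=Z_0\vee\dots\vee Z_4$. Let $V$ be the finite set of vertices of $C'$. By Lemma~\ref{codes} we have $V\subseteq\Omega$, and by (\ref{entry}) we have $X_0=\conv(Z\cup V)$. The segment from $(j,j^2)$ to $(j,4j)$ lies in $Q$, so
\begin{equation}\label{slice}
\Omega\cap\{\xi=j\}\subseteq Z\qquad(j=0,\dots,4).
\end{equation}

\emph{A candidate invariant.}
For $d\in\{1,3\}$ let $J_d=\{d\le\xi\le d+1\}$. The points of $\Omega$ that pass the guards leading to $\pop_d$ are exactly those of $\Omega\cap J_d$. For $d=1$ this uses $s\ge1$, by which $u'\le2s$ implies $u'\le3s-1$. One round of the loop therefore acts on points of $\Omega$ as the partial map
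\[
Tz=\pop_d(z)\qquad\text{if }z\in J_d\text{ and }\pop_d(z)\in\Omega.
\]
Each $z\in V$ has a finite $T$-orbit. If its defect is positive, each step multiplies the defect by $16$, while defects in $\Omega$ are at most $4$. If its defect is $0$, then $\xi=t_\sigma$ for some $\sigma$ by Lemma~\ref{codes}. After $|\sigma|$ steps $\xi=\frac12$, where $T$ is undefined. Let $O\supseteq V$ be the finite union of these orbits, and put
\[
X=\conv(Z\cup O)\subseteq\Omega.
\]
By soundness some iterate $X_k$ contains $O$, and hence $X_0\subseteq X\subseteq X_k$. It remains to show that one abstract round maps $X$ into $X$. All iterates are then contained in $X$, and the iteration stops at $X_k=X$.

\emph{The guards before $\pop_d$.}
Apply Lemma~\ref{cut} to the two half-spaces that define $J_d$, one after the other. By (\ref{slice}), the sections that appear are contained in $Z$. Hence
\[
X\cap J_d\subseteq\conv\big((Z\cup O)\cap J_d\big).
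\]
The abstract state after line~4 is thus contained in $\conv G$, where
\[
G=\bigcup_{d\in\{1,3\}}\pop_d\big((Z\cup O)\cap J_d\big).
\]

\emph{The guard in line 5.}
By Lemma~\ref{cut}, it suffices to show that $X$ contains both $(\conv G)\cap\{\eta=4\xi\}$ and $G\cap\{\eta<4\xi\}$.

Every point of $\conv G$ has $c\in C$ and $0\le\xi\le4$. So the points of the first set have their positions on the upper edge of $Q$, and belong to $Z$.

For the second set, note that the lower edge of $Q$ between the vertices $d$ and $d+1$ gives the inequality $\eta-2d\xi+d^2\ge\xi-d$ on $Z$. By (\ref{pop}), every point of $\pop_d(Z\cap J_d)$ satisfies $\eta\ge4\xi$. A point of $G$ with $\eta<4\xi$ is therefore $\pop_d(z)$ for some $z\in O\cap J_d$. Its defect is non-negative, so it lies in $\Omega$ and equals $Tz\in O$. \myqed
\end{proof}

\section{Compiling to the best abstract interpretation}

\subsection{Real-valued programs}

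Let $p$ be an affine program that does not mention the six variables $s,u,v,u',v',h$. Put $\mathsf{mark}_d=(\sieve;\push_d)$. The program $\widehat p$ is defined by induction. Assignments and $\kw{skip}$ are unchanged, sequences are translated componentwise, and
\begin{align*}
\kw{assume}\ b\ &\longmapsto\ \kw{assume}\ b;\ \sieve,\\
\kw{if}\ b\ \kw{then}\ q\ \kw{else}\ r\ &\longmapsto\
\kw{if}\ b\ \kw{then}\ \{\mathsf{mark}_3;\widehat q\,\}\ \kw{else}\ \{\mathsf{mark}_1;\widehat r\,\},\\
\kw{while}\ b\ \{q\}\ &\longmapsto\
\kw{while}\ b\ \{\mathsf{mark}_3;\widehat q\,\};\ \mathsf{mark}_1.
\end{align*}
The compiled program, in which all six ghost variables are local, is
\[
\tau(p):\qquad s:=4;\ u:=2;\ v:=1;\quad\widehat p\,;\quad s:=0;\ u:=0;\ v:=0.
\]

\begin{theorem}\label{main}
Let $p$ be an affine program over $n$ variables.
\begin{enumerate}[(i)]
\item $\sem{\tau(p)}=\sem{p}$, and the size of $\tau(p)$ is linear in that of $p$. A run of $p$ with $L\ge1$ steps becomes a run with $O(L^2)$ steps, whose ghost values are integers of $O(L)$ bits.
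\item $\asem{\tau(p)}P=\conv(\sem{p}P)$ for every convex $P\subseteq\R^n$.
\item If $P$ is a polytope and the runs of $p$ from $P$, including the stuck ones, have bounded length, then the polyhedral analysis of $\tau(p)$ on $P$ terminates.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Outside the inserted code, $(s,u,v)$ is the code of the history of the run so far. By Lemma~\ref{concrete}, each inserted block terminates in $O(L)$ steps and does not affect the variables of $p$. Its values are bounded by a constant multiple of $16^L$. The blocks have constant size.

\smallskip

(ii) View $p$ as a control-flow graph whose edges carry $\kw{skip}$, assignments or tests. A \emph{path} is a finite path from the entry of $p$. Its history lists the branches it takes at conditionals and loops. Two paths with the same end point and the same history are equal. Indeed, the history fixes every choice, so one path is a prefix of the other, and a non-empty remainder would be a cycle that passes through no loop guard.

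For a path $\pi$, let $\kappa_\pi$ be the code of its history, and let $F_\pi\subseteq\R^n$ be the set of stores reached from $P$ along $\pi$. This set arises from $P$ by affine images and intersections with polyhedra, so it is convex. For a set $\Pi$ of paths with a common end point, put
\[
H(\Pi)=\conv\bigcup_{\pi\in\Pi}F_\pi\times\{\kappa_\pi\}.
\]
We have $H(\Pi)\vee H(\Pi')=H(\Pi\cup\Pi')$, and $H$ commutes with increasing unions.

Let $e$ be an edge leaving the end point of $\Pi$, and let $\Pi e$ be the set of extended paths. We claim that $e$, followed by the code inserted after it, abstractly maps $H(\Pi)$ to $H(\Pi e)$. For $\kw{skip}$ and assignments this holds because affine maps commute with $\conv$. Suppose $e$ tests a polyhedron $B$, and let $C=H(\Pi)\cap(B\times\R^3)$. This set is admissible. Write a genuine point of $H(\Pi)$ as a convex combination, with positive weights, of points of the sets $F_\pi\times\{\kappa_\pi\}$. By Lemma~\ref{codes} only one history occurs, and hence only one path $\pi$. Since $F_\pi$ is convex, the point lies in $F_\pi\times\{\kappa_\pi\}$. Therefore
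\[
C^\circ=\bigcup_{\pi\in\Pi}(F_\pi\cap B)\times\{\kappa_\pi\}.
\]
By Proposition~\ref{exact}, the sieve returns the hull of this set. If $e$ is a branch of a conditional or a loop, the affine map $\push_d$ then updates the codes. In all cases the result is $H(\Pi e)$, which proves the claim.

For an occurrence of a subprogram $q$ and a set $\Pi$ of paths ending at its entry, let $\Pi q$ be the set of their extensions by a complete traversal of $q$. We prove by induction on $q$ that
\begin{equation}\label{paths}
\asem{\widehat q\,}H(\Pi)=H(\Pi q).
\end{equation}
Basic commands are covered by the claim. Sequences and conditionals follow from the claim, the induction hypothesis and the identity for joins.

Let $q=\kw{while}\ b\ \{r\}$, with true edge $e^+$ and false edge $e^-$, and let $\Phi$ be the abstract functional of the translated loop, entered with $H(\Pi)$. For every set $\Gamma$ of paths ending at the loop head, the claim and the induction hypothesis give
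\[
\Phi(H(\Gamma))=H(\Pi\cup\Gamma e^+r).
\]
So the iterates are $H(\Gamma_k)$, where $\Gamma_0=\Pi$ and $\Gamma_{k+1}=\Pi\cup\Gamma_ke^+r$. Their union is $H(\Gamma_\infty)$, where $\Gamma_\infty=\bigcup_k\Gamma_k$. This union is a fix-point of $\Phi$, hence the least one. The exit test and $\mathsf{mark}_1$ map it to $H(\Gamma_\infty e^-)=H(\Pi q)$. This proves (\ref{paths}).

Apply (\ref{paths}) to $p$ and the set consisting of the empty path. Resetting $s,u,v$ gives the hull of the union of the sets $F_\pi$ over all complete paths $\pi$, which is $\conv(\sem{p}P)$.

\smallskip

(iii) Each $F_\pi$ is now a polytope, and only finitely many of them are non-empty. Hence there are only finitely many sets $H(\Pi)$, and each is a polytope. By the proof of (ii), every call of the sieve is on an admissible polytope, so it terminates by Proposition~\ref{finite}. The iterates of every loop of $p$ form an increasing sequence of sets $H(\Gamma_k)$, so they stabilize. Termination follows by induction on subprograms. \myqed
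\end{proof}

The proof exhibits a decomposition of the kind asked for in \cite{CG26}. A guard alone need not be locally complete on the set of states that reaches it. The block consisting of the guard and the sieve always is, so the analyses of the blocks compose without loss.

\begin{example}
Let $P=\{(x,y)\mid-5\le x\le5,\ y=0\}$ and let $p$ be
\begin{align*}
&1:~\kw{if}\ x\ge0\ \kw{then}\ y:=x\ \kw{else}\ y:=-x;\\
&2:~\kw{if}\ x\ge0\ \kw{then}\ y:=y-x\ \kw{else}\ y:=y+x.
\end{align*}
Every output has $y=0$. After line~1, the abstract state of $p$ contains the midpoint $(0,5)$ of $(5,5)$ and $(-5,5)$. This point survives line~2 and raises a false alarm. In $\tau(p)$ the two end points carry the codes $\kappa_3=(64,200,625)$ and $\kappa_1=(64,72,81)$. Their midpoint carries $(64,136,353)$, which is not a code. The sieve after the second guard discards it, and the analysis proves $y=0$.
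\end{example}

\subsection{Integer programs}

For an integer program, Theorem~\ref{main} also counts the runs from non-integer points of $P$. We remove them with the program $\scan_y$ of Fig.~\ref{figscan}, which has three fresh local variables $a,m,j$. Let $\scan$ be the sequence of the programs $\scan_y$ for all variables $y$ of $p$, and put
\[
\tau_\Z(p)=\tau(\scan;p).
\]

\begin{figure}[t]
\begin{align*}
&1:~\kw{if}\ y\ge0\ \kw{then}\ a:=y\ \kw{else}\ a:=-y;\\
&2:~m:=1;\ \kw{while}\ a\ge m\ \{m:=2m;\ j:=j+1\};\\
&3:~\kw{while}\ j\ge1\ \{j:=j-1;\ a:=2a;\\
&4:~\qquad\kw{if}\ a\ge m\ \kw{then}\ a:=a-m\ \kw{else}\ \kw{skip}\};\\
&5:~\kw{assume}\ a\le0;\ m:=0.
\end{align*}
\caption{The program $\scan_y$.}\label{figscan}
\end{figure}

\begin{theorem}\label{integer}
Let $p$ be an integer program over $n$ variables.
\begin{enumerate}[(i)]
\item $\tau_\Z(p)$ is an integer program with nine additional local variables that computes the same partial function on $\Z^n$. A run with $L$ steps on an input of $\beta$ bits becomes a run with $O((L+\beta)^2)$ steps.
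\item $\asem{\tau_\Z(p)}P=\conv(\sem{p}(P\cap\Z^n))$ for every convex $P\subseteq\R^n$.
\item If $P$ is a polytope and $p$ halts on every point of $P\cap\Z^n$, then the polyhedral analysis of $\tau_\Z(p)$ on $P$ terminates.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a run of $\scan_y$ from any real value of $y$. It has $O(\log(2+|y|))$ steps. If it completes line~2, then $m=2^j$ and $0\le a=|y|<m$. Each round of lines~3--4 doubles $a$ modulo $m$ and preserves $0\le a<m$. So at line~5 the value of $a$ is $m$ times the fractional part of $|y|$. The run can therefore finish only if $y\in\Z$. If $y\in\Z$, it is never stuck and finishes with $a=m=j=0$.

Thus $\sem{\scan}P=P\cap\Z^n$, and (i) and (ii) follow from Theorem~\ref{main}. In (iii), the runs of $\scan$ from $P$ have bounded length because $P$ is bounded. They continue into $p$ only from finitely many integer stores, on each of which $p$ is deterministic and halts. Hence Theorem~\ref{main}(iii) applies. \myqed
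\end{proof}

\section{Completeness classes and computable coverings}

\subsection{From extensional to intensional completeness}

Let $\{\varphi_e\}$ be an acceptable numbering of the partial computable functions from $\Z^n$ to $\Z^n$. Let $\rho(I)=\Z^n\cap\conv I$ be the convex abstraction of $I\subseteq\Z^n$. Note that $\conv\rho(I)=\conv I$. The local completeness class of \cite{CG26} for this abstraction is
\[
\mathbb{C}(I)=\{e\mid\rho(\varphi_e(\rho(I)))=\rho(\varphi_e(I))\}.
\]
Its intensional counterpart is the class of integer programs, with $n$ non-local variables, whose convex semantics raises no false alarm on $I$:
\[
\mathbb{E}(I)=\{p\mid\asem{p}(\conv I)=\conv(\sem{p}I)\}.
\]
By soundness, every program in $\mathbb{E}(I)$ computes a function with an index in $\mathbb{C}(I)$.

Integer programs simulate counter machines \cite{Min67}. So from $e$ one can compute an integer program $p_e$, with local variables, that computes $\varphi_e$. Put $\theta(e)=\tau_\Z(p_e)$.

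\begin{corollary}\label{transfer}
The map $\theta$ is total and computable, $\theta(e)$ computes $\varphi_e$, and for every $I\subseteq\Z^n$
\[
\asem{\theta(e)}(\conv I)=\conv\varphi_e(\rho(I)).
\]
In particular, $e\in\mathbb{C}(I)$ if and only if $\theta(e)\in\mathbb{E}(I)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{integer} with $P=\conv I$. Two subsets of $\Z^n$ have the same image under $\rho$ exactly when they have the same convex hull. \myqed
\end{proof}

The translation does not depend on $I$, so it transfers global completeness too. For example, every total monotone computable function on $\Z$ has an implementation that lies in $\mathbb{E}(I)$ for all $I$. Moreover, the programs $\theta(e)$ form an acceptable programming system on which a non-trivial inductive abstract semantics is extensional.

The same compiler works for the inductive semantics $\sem{\cdot}^\rho$ on $\rho$-closed sets of integer stores, which applies $\rho$ after every assignment and union. Indeed, by induction on integer programs, $X\subseteq C$ implies $\sem{p}^\rho X\subseteq\asem{p}C$. In the case of a loop, the integer points of the convex least fix-point form a $\rho$-closed pre-fix-point. With soundness this gives $\sem{\theta(e)}^\rho X=\rho(\varphi_e(X))$ for every $\rho$-closed $X$, which is the bca.

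\begin{corollary}\label{cover}
Let $I$ be c.e.\ and let $\rho(I)$ be decidable. There is a c.e.\ subset of $\mathbb{E}(I)$ whose members compute exactly the functions $\varphi_e$ with $e\in\mathbb{C}(I)$. In particular, $\mathbb{E}(I)$ has a c.e.\ covering.
\end{corollary}

\begin{proof}
We use the output cancellation of \cite{CG26}. Let $\varphi_{g(e)}(x)=\varphi_e(x)$ if $x\notin\rho(I)$ or $\varphi_e(x)\in\rho(\varphi_e(I))$, and let it be undefined otherwise. Membership in a hull has a finite witness, so this condition is c.e.\ and $g$ can be taken total and computable.

The function $\varphi_{g(e)}$ agrees with $\varphi_e$ on $I$ and maps $\rho(I)$ into $\rho(\varphi_e(I))$. Hence $g(e)\in\mathbb{C}(I)$. If $e\in\mathbb{C}(I)$, no output is cancelled. By Corollary~\ref{transfer}, the range of $\theta\circ g$ is the required set. \myqed
\end{proof}

\subsection{Terminating analyzers}

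Both corollaries depend on allowing the analysis to diverge on some inputs. Take $n=1$. Let $\mathcal{A}$ be any algorithm that, given an integer program $p$ and a polyhedron $P\subseteq\R$, always halts and returns a polyhedron $\mathcal{A}(p,P)\subseteq\R$. The program may have any number of local variables. Examples are polyhedral analysis with widening, affine equalities \cite{Karr76}, and intervals or octagons, even with exact least fix-points \cite{GS07}.

\begin{proposition}\label{limits}
For every such $\mathcal{A}$ the following hold.
\begin{enumerate}[(i)]
\item There is a total computable $f:\Z\to\{0,1\}$ such that every program $p$ computing $f$ has an input $x$ with $\mathcal{A}(p,\{x\})\neq\{f(x)\}$.
\item Let $I\subseteq\Z$ be infinite and c.e. Let $S$ be a c.e.\ set of programs such that $\mathcal{A}(p,\conv I)=\conv(\sem{p}I)$ for all $p\in S$. Then some $\varphi_e$ with $e\in\mathbb{C}(I)$ is computed by no member of $S$.
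\end{enumerate}
\end{proposition}

\begin{proof}
(i) List all integer programs effectively as $r_0,r_1,\dots$. Put $f(k)=1$ if $k\ge0$ and $\mathcal{A}(r_k,\{k\})=\{0\}$, and put $f(k)=0$ otherwise. Then $\mathcal{A}(r_k,\{k\})\neq\{f(k)\}$ for every $k\ge0$.

(ii) The programs $p\in S$ for which $\mathcal{A}(p,\conv I)$ is unbounded form a c.e.\ set. If this set is empty, $S$ misses the identity function. Otherwise enumerate it as $q_0,q_1,\dots$, possibly with repetitions. Each $q_k$ halts on infinitely many points of $I$. So we can effectively choose pairwise distinct points $a_0,b_0,a_1,b_1,\dots$ of $I$ such that $q_k$ halts on $a_k$.

Put $f(b_k)=k$, and leave $f$ undefined elsewhere. Its domain is contained in $I$, so its indices belong to $\mathbb{C}(I)$. Since $f(I)$ is unbounded, a member of $S$ computing $f$ would be some $q_k$. But $q_k$ halts on $a_k$, where $f$ is undefined. \myqed
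\end{proof}

\section{Conclusion}

For affine programs and the convex abstraction, all the imprecision that comes from composing transfer functions and joining branches can be removed by one program-independent instrumentation. What remains is the loss of the bca itself, which is what the extensional classes of \cite{CG26} measure. On polytopes with runs of bounded length, the exact result is found by plain iteration. It is therefore also found by an analyzer that delays widening for long enough, although by Proposition~\ref{limits} a sufficient delay cannot be given by a total computable function of the program and the precondition.

The construction keeps the compiled program fast, but it makes no such promise for the analysis. The abstract states have a face for each feasible path, and their size can be exponential in the length of the runs.

Several questions remain. We have not shown that $\tau$ is exact when least fix-points are taken among topologically closed convex sets, outside the terminating case. We do not know whether the quadratic slowdown can be made linear while keeping finite convergence, or which domains between octagons and polyhedra admit such a compiler. Finally, the sieve is locally complete as a block, but it relies on guards that are deliberately incomplete. Our covering therefore does not settle the question of \cite{CG26} on derivability in Local Completeness Logic \cite{BGGR21}.

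\end{document}
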